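# When does a finite cloud fail to be 2-monotone? A correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Destercke, Dubois and Chojnacki stated that the lower probability of a finite cloud is not 2-monotone whenever two of its confidence sets overlap without being nested. This statement is false, and so is its later, amended form: we give a counterexample on four points. We then prove the conclusion in a few lines, from the definitions alone, under an explicit condition that the original argument uses tacitly. This condition is met by every non-comonotonic cloud whose two chains of sets are strictly increasing. Finally, we give a necessary and sufficient condition, valid for every finite cloud with a non-empty probability family.

**Keywords.** Clouds, lower probabilities, 2-monotonicity, possibility distributions.

## 1 Introduction

A family of probabilities is much easier to work with when its lower probability is 2-monotone. Possibility distributions, random sets, probability intervals and p-boxes all have this property. It is therefore useful to know when Neumaier's clouds [9] have it too.

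Destercke, Dubois and Chojnacki [3] showed that comonotonic clouds are random sets. Their main result, Proposition 6 of [3], states that 2-monotonicity fails as soon as two confidence sets of the cloud intersect without being nested. A later version [4, Proposition 4] also requires that the two sets do not cover the space. Both proofs rely on Chateauneuf's theorem [2] on the intersection of the families induced by two random sets, and work with a matrix of joint masses. Conjunctions of two possibility measures are studied further in [8].

Neither version can be proved as printed, since both are false. We know of no earlier report of this. In their place we prove two results.

- Proposition 1 gives the conclusion of [3], with the same numerical gap, for every cloud on which the computation of [3] is valid. Its proof only writes down two probabilities of the cloud. It uses no random set, no matrix and no external theorem.
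- Proposition 2 identifies exactly the finite clouds with a non-empty family for which the conclusion is true.

Section 2 fixes the notation. Section 3 contains the counterexample and the short proof, and section 4 the characterization. One direction of the latter, which section 3 does not need, is proved in the appendix.

## 2 Preliminaries

### 2.1 Lower probabilities

Let $X$ be a finite set and $\mathcal P$ a non-empty closed family of probabilities on $X$. Its lower probability is $\underline P(E)=\min_{P\in\mathcal P}P(E)$. It is *2-monotone* if

$$\underline P(E\cap F)+\underline P(E\cup F)\ \ge\ \underline P(E)+\underline P(F)\qquad\text{for all }E,F\subseteq X .$$

### 2.2 Clouds

As in [3], a finite cloud consists of levels $1=\alpha_0>\alpha_1>\dots>\alpha_{n+1}=0$ and of two chains

$$\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_{n+1}=X,\qquad \emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_{n+1}=X,$$

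with $B_k\subseteq A_k$ for all $k$. Its family $\mathcal P$ is the set of probabilities such that

$$P(B_k)\ \le\ 1-\alpha_k\ \le\ P(A_k),\qquad k=0,\dots,n+1. \tag{1}$$

We always assume $\mathcal P\ne\emptyset$. The upper and lower distributions of the cloud are given by $\pi=\alpha_{k-1}$ on $A_k\setminus A_{k-1}$ and $\delta=\alpha_k$ on $B_k\setminus B_{k-1}$.

Two sets are *nested* if one contains the other. The cloud is *comonotonic* if $A_i$ and $B_j$ are nested for all $i,j$. If $A_i$ and $B_j$ are not nested, then $1\le i<j\le n$. Two sets $A,B$ *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$ and $(A\cup B)^c$ are all non-empty. The hypothesis of [4] is that some $A_i$ crosses some $B_j$, and it implies the hypothesis of [3].

For $k=1,\dots,n+1$, we write

$$w_k=\alpha_{k-1}-\alpha_k>0,\qquad D_k=A_k\setminus B_{k-1}.$$

Note that $w_1+\dots+w_k=1-\alpha_k$.

## 3 Non-comonotonic clouds

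### 3.1 Crossing sets are not enough

The following example contradicts both published statements.

**Example 1.** Let $X=\{1,2,3,4\}$ and $n=4$. For $k=1,\dots,4$, take

$$A_k=\{1,\dots,k\},\qquad B_k=A_k\setminus\{1\},$$

with $(\alpha_1,\dots,\alpha_4)=(0.4,\,0.3,\,0.2,\,0.1)$. Thus $\pi=(1,\,0.4,\,0.3,\,0.2)$ and $\delta=(0,\,0.3,\,0.2,\,0.1)$. The sets $A_2=\{1,2\}$ and $B_3=\{2,3\}$ cross.

The constraint $P(A_1)\ge0.6$ already gives $P(B_k)\le0.4<1-\alpha_k$ for $k=1,\dots,4$. Hence $\mathcal P$ is defined by the lower bounds on the nested sets $A_k$ alone. Its lower probability is then the necessity measure $N(E)=1-\max_{x\notin E}\pi(x)$, with $N(X)=1$ (see [5, 6]). It is 2-monotone, since $N(E\cap F)=\min(N(E),N(F))$ and $N(E\cup F)\ge\max(N(E),N(F))$.

### 3.2 A short proof of the corrected statement

**Proposition 1.** *Let $A=A_i$ and $B=B_j$ be two sets of a cloud that are not nested. Assume that*

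$$D_k\ \text{ meets }\ \begin{cases}A\cap B&\text{for }1\le k\le i,\\ B\setminus A&\text{for }i<k\le j,\\ (A\cup B)^c&\text{for }j<k\le n+1.\end{cases}\tag{2}$$

*Then $\underline P$ is not 2-monotone. More precisely, with $\varepsilon=\min(w_i,w_{j+1})>0$,*

$$\underline P(A\cap B^c)+\underline P(A\cup B^c)\ \le\ \underline P(A)+\underline P(B^c)-\varepsilon .$$

**Proof of proposition 1.** Consider a probability made of $n+1$ parts, of masses $w_1,\dots,w_{n+1}$. If each part $k$ lies in $A_k$, the right-hand inequalities of (1) hold, because $A_k$ contains the first $k$ parts. If each part $k$ lies outside $B_{k-1}$, the left-hand inequalities hold, because $B_k$ can meet only the first $k$ parts.

Choose points $x_k\in D_k$ as in (2), and let $P$ put part $k$ on $x_k$. Then $P\in\mathcal P$ and $P(A\cap B^c)=0$.

Choose $a\in A\setminus B$ and $b\in B\setminus A$. Obtain $Q$ from $P$ by removing mass $\varepsilon$ from each of parts $i$ and $j+1$, and adding mass $\varepsilon$ at each of $a$ and $b$. We can split $Q$ into parts in two ways.

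- Count the new mass at $a$ in part $i$, and that at $b$ in part $j+1$. Since $a\in A_i$ and $b\in B_j\subseteq A_{j+1}$, the right-hand inequalities hold.
- Count them the other way round. Since $b\notin A_i\supseteq B_{i-1}$ and $a\notin B_j$, the left-hand inequalities hold.

So $Q\in\mathcal P$. As $Q(B\setminus A)=\alpha_i-\alpha_j+\varepsilon$, we get

$$\begin{aligned}\underline P(A\cap B^c)+\underline P(A\cup B^c)&\le P(A\cap B^c)+Q(A\cup B^c)\\&=(1-\alpha_i)+\alpha_j-\varepsilon\\&\le\underline P(A)+\underline P(B^c)-\varepsilon,\end{aligned}$$

where the last step is (1). $\square$

The events tested, the sets $D_k$ and the amount $\varepsilon$ come from [3], where $\varepsilon$ is exchanged between four entries of a matrix. The simplification lies in moving mass between points of $X$ and splitting the resulting probability in two ways. Chateauneuf's theorem is then unnecessary, and so are the exact values of $\underline P(A)$ and $\underline P(B^c)$.

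**Remark 1.** Condition (2) excludes no case that the computation of [3] establishes. That computation takes two things for granted.

First, it asserts that $\underline P(A\cap B^c)=0$. By (1), $\underline P(D_k)\ge w_k>0$, so this requires that no $D_k$ be included in $A\setminus B$. Since $D_k\subseteq A$ for $k\le i$ and $D_k\subseteq B^c$ for $k>j$, the first and third lines of (2) follow.

Second, when it sums the masses of the subsets of $A\cup B^c$, it leaves out the sets $D_k$ with $i<k\le j$. This is correct only if each of them meets $B\setminus A$, which is the second line of (2).

### 3.3 Clouds with strictly increasing chains

Both chains are strictly increasing when $\pi$ takes all the values $\alpha_0,\dots,\alpha_n$ and $\delta$ takes all the values $\alpha_1,\dots,\alpha_{n+1}$. For such clouds the statement of [3] is true, and one need not assume that the two sets intersect.

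**Corollary 1.** *If both chains of a non-comonotonic cloud are strictly increasing, then $\underline P$ is not 2-monotone.*

**Proof of corollary 1.** Take $A_i,B_j$ not nested and $b\in B_j\setminus A_i$. Increase $i$ and decrease $j$ as far as possible while keeping $b\in B_j\setminus A_i$. The set $A_i\setminus B_j$ can only grow, so the pair is still not nested. Condition (2) is now witnessed by any point of $B_k\setminus B_{k-1}$ for $k\le i$, by $b$ for $i<k\le j$, and by any point of $A_k\setminus A_{k-1}$ for $k>j$. $\square$

## 4 Characterizing 2-monotone clouds

In the proof of proposition 1, both $P$ and $Q$ reach the bounds on $A$ and $B$, yet they differ on $A\cap B$. This is the only way in which 2-monotonicity can fail.

**Definition 1.** *The sets $A_i$ and $B_j$* overlap freely *if there are $P,Q\in\mathcal P$ such that*

$$P(A_i)=Q(A_i)=1-\alpha_i,\qquad P(B_j)=Q(B_j)=1-\alpha_j,\qquad P(A_i\cap B_j)\ne Q(A_i\cap B_j).$$

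For a given pair, this can be decided by two linear programs, which minimize and maximize the mass of $A_i\cap B_j$.

**Proposition 2.** *The lower probability of a finite cloud with $\mathcal P\neq\emptyset$ fails to be 2-monotone if and only if some $A_i$ and $B_j$ overlap freely. In that case, it fails on the events $A_i$ and $B_j^c$.*

**Proof of proposition 2 (sufficiency).** Write $A=A_i$ and $B=B_j$. Exchanging $P$ and $Q$ if necessary, assume $P(A\cap B^c)<Q(A\cap B^c)$. Then

$$\underline P(A\cap B^c)+\underline P(A\cup B^c)<Q(A\cap B^c)+Q(A\cup B^c)=Q(A)+Q(B^c)=\underline P(A)+\underline P(B^c).\qquad\square$$

Necessity is proved in the appendix.

**Remark 2.** Sets that overlap freely must cross, since $P$ and $Q$ differ on each of the four regions that they determine. A cloud with no crossing pair is therefore 2-monotone. This covers the non-comonotonic clouds left aside in [4, section 3.1]. With corollary 1, it also shows that a cloud with strictly increasing chains is 2-monotone if and only if it is comonotonic.

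The next example shows that an exact condition has to involve the levels, and not only the sets.

**Example 2.** Keep the sets of example 1, but take $(\alpha_1,\dots,\alpha_4)=(0.8,\,0.6,\,0.4,\,0.2)$. The probabilities

$$P=(0.2,\,0.2,\,0.4,\,0.2),\qquad Q=(0.4,\,0,\,0.6,\,0)$$

satisfy (1). Both give mass $0.4$ to $A_2$ and mass $0.6$ to $B_3$, and they differ on $A_2\cap B_3=\{2\}$. So this cloud is not 2-monotone, although that of example 1 is.

The published statements also remain false if the bounds on the two crossing sets are required to be non-redundant.

**Example 3.** Let $X=\{1,\dots,5\}$, $n=4$ and $(\alpha_1,\dots,\alpha_4)=(0.9,\,0.8,\,0.2,\,0.1)$, with

$$A_1=\{1,2\},\quad A_2=A_3=\{1,2,3,5\},\quad A_4=X,$$
$$B_1=\emptyset,\quad B_2=B_3=\{3\},\quad B_4=\{2,3,4\}.$$

Writing $p_x=P(\{x\})$, the constraints (1) reduce to

$$p_1+p_2\ge0.1,\qquad p_3\le0.2,\qquad p_4\le0.2,\qquad p_2+p_3+p_4\le0.9,$$

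which the uniform probability satisfies. The only crossing pair is $A_1,B_4$. Neither of its bounds is redundant: the point mass at 5 violates only the first constraint, and the point mass at 2 only the last. However, $P(A_1)=0.1$ forces $P(B_4)\le0.5$, so the two bounds are never reached together. By proposition 2 and remark 2, the cloud is 2-monotone.

## 5 Conclusions

Overlapping confidence sets do not by themselves prevent a finite cloud from being 2-monotone. They do under condition (2), as a single exchange of mass shows, and this covers all non-comonotonic clouds with strictly increasing chains. For an arbitrary finite cloud with a non-empty family, the deciding question is whether the mass of an overlap can still vary once both bounds are reached.

The pairs $A_i,B_j^c$ singled out in [3] are thus the only ones on which 2-monotonicity needs to be tested. We have not treated continuous clouds, nor determined which 2-monotone clouds are random sets.

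## Appendix

We view $\mathcal P$ as a polytope in $\mathbb R^X$ and write $e_x$ for the point mass at $x$. The second step below is one direction of the classical description of base polytopes by their edge directions (see [7] and [1, Theorem 1]). We include its proof for completeness.

**Proof of proposition 2 (necessity).** Assume that no pair overlaps freely. We show that $\underline P$ is 2-monotone.

*Step 1: every edge of $\mathcal P$ is parallel to some $e_x-e_y$.* Let $[P,Q]$ be an edge, $R$ its midpoint, and $d=Q-P$. Call $A_i$ *tight* if $R(A_i)=1-\alpha_i$, and $B_j$ tight if $R(B_j)=1-\alpha_j$. The first and last sets of each chain are tight. A bound reached by $R$ is reached by both $P$ and $Q$. By our assumption, $d(A_i\cap B_j)=0$ whenever $A_i$ and $B_j$ are tight.

Let $i'<i$ and $j'<j$ run over consecutive tight indices of the two chains. The cells $C=(A_i\setminus A_{i'})\cap(B_j\setminus B_{j'})$ partition $X$, and each satisfies

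$$d(C)=d(A_i\cap B_j)-d(A_{i'}\cap B_j)-d(A_i\cap B_{j'})+d(A_{i'}\cap B_{j'})=0 .$$

Since $d\neq0$, some cell contains points $x,y$ with $d(\{x\})>0>d(\{y\})$. Both points have positive mass under $R$, and every tight set contains both or neither. Hence $R\pm\eta(e_x-e_y)\in\mathcal P$ for small $\eta>0$. These two probabilities have midpoint $R$, and an edge is a face, so both lie on $[P,Q]$. This proves the claim.

*Step 2: $\underline P$ is 2-monotone.* Given events $E,F$, choose a vertex $P$ of $\mathcal P$ minimizing $P(E\cap F)+P(E\cup F)$. By step 1, moving along an edge from $P$ transfers mass from one point to another. Such a transfer cannot lower the mass of one of two nested sets while raising the mass of the other. Since the sum cannot decrease, neither term decreases along any edge from $P$.

A linear function that decreases along no edge leaving a vertex of a polytope is minimal at that vertex. So $P$ minimizes both terms, and

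$$\underline P(E\cap F)+\underline P(E\cup F)=P(E\cap F)+P(E\cup F)=P(E)+P(F)\ \ge\ \underline P(E)+\underline P(F).\qquad\square$$
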